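\documentclass{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\proba}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}[2]{D_{\text{KL}}\left(#1\Vert #2\right)}
\newcommand{\pn}{\widehat{\mathbf p}_n}
\newcommand{\qm}{\widehat{\mathbf q}_m}
\newcommand{\qlap}{\overline{\mathbf q}_m}
\newcommand{\qt}{\widetilde{\mathbf q}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\providecommand{\keywords}[1]{\textbf{\textit{Keywords --}} #1}

\title{Exact distribution-free thresholds \\ for two-sample empirical relative entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A test of divergence between two samples needs a threshold that their empirical relative entropy exceeds with probability at most $\alpha$, whatever their common distribution. We determine the smallest such threshold, both for the Laplace regularization of the reference sample and for the best possible regularization. With $k$ categories, a tested sample of size $n$ and a reference sample of size $m\leq n$, the best threshold is equivalent to
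$$\frac{k}{2}\left(\frac1n+\frac1m\right)+\frac{\log(k)\log(1/\alpha)}{n\log(1+m/n)}$$
when $k\to\infty$ and $k+\log(1/\alpha)=o(m)$. Two transitions appear for larger reference samples. The chi-squared constant $1/2$ is lost as soon as the ratio $m/n$ exceeds 1, and the one-sample tail is recovered only when $m\geq nk^{1-o(1)}$. We also prove an explicit concentration inequality of optimal order, show that the Laplace statistic obeys no distribution-free bound of Sanov type, and obtain the exact minimax constants for estimating a discrete distribution in relative entropy with high probability.
\end{abstract}

\keywords{concentration inequalities, Kullback-Leibler divergence, Laplace estimator, minimax constants, two-sample divergence testing}

\section{Introduction}

Relative entropy is a standard measure of the gap between two probability distributions, and a test of divergence rejects their equality when its empirical version is too large. Finite-sample thresholds are well understood when one of the two distributions is known. With $k$ categories, $n$ observations and a level $\alpha=e^{-L}$, a threshold of order $(k+L)/n$ is valid for every distribution~\cite{Agrawal}. Several variants of this bound are available~\cite{MJT,GR,BP}.

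Change-point detection raises a different problem, because the reference distribution is itself estimated, from $m$ other observations. For a fixed distribution the statistic still has a chi-squared limit~\cite{GP}, and error exponents have been studied on a fixed alphabet~\cite{GCG,HRK}. But the common distribution is now unknown, so a threshold has to work for all of them. Garcin and Perot~\cite{GP} looked for finite-sample bounds in this setting. They regularize the reference sample by the Laplace rule and apply a reverse Pinsker inequality. Their bound only covers thresholds larger than $2(k-1)$, however large the samples are. They conjecture that a bound of the one-sample form holds over a wide range of probabilities.

The closest earlier results concern the limit $n=\infty$, which is the problem of estimating a distribution in relative entropy. Braess and Sauer~\cite{BS} showed that the minimax expected loss is equivalent to $(k-1)/(2m)$ for fixed $k$. Paninski~\cite{Paninski} treated growing alphabets through a one-dimensional variational problem. Mourtada~\cite{Mourtada} found the order of the worst-case quantiles: $(k+L\log L)/m$ for the Laplace rule and $(k+L\log k)/m$ for the best estimator. Related bounds appear in~\cite{CSS,HOE}. We borrow two ideas from~\cite{Mourtada}, namely a pseudo-count that grows with $L/k$ and lower bounds built on a category missed by the sample.

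This paper determines the distribution-free thresholds of the two-sample statistic. We first prove an explicit concentration inequality and show that its order is optimal for every ratio $m/n$. We then compute the exact first-order value of the threshold, for the Laplace rule and for the best of all regularizations. The constants are, to our knowledge, new even for $n=\infty$.

The answer cannot be obtained by adding two one-sample bounds. The worst event involves both samples at once: a rare category is absent from the reference sample and over-represented in the tested one. It is governed by the effective size $n\log(1+m/n)$, so that a larger reference sample helps only logarithmically.

Section~\ref{sec:stat} defines the statistic and its thresholds. Section~\ref{sec:conc} contains the finite-sample results. The exact thresholds, which are our main result, are the subject of Section~\ref{sec:exact}. Section~\ref{sec:conclusion} lists what remains open.

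\section{The statistic: regularized two-sample relative entropy}\label{sec:stat}

Two independent iid samples, of sizes $n$ and $m$, are drawn from the same probability $\mathbf p=(p_1,...,p_k)^t$, with $k\geq2$. Their counts in category $i$ are $U_i$ and $V_i$, and their empirical probabilities are $\widehat p_{n,i}=U_i/n$ and $\widehat q_{m,i}=V_i/m$. The relative entropy
$$\KL{\pn}{\qm}=\sum_{i=1}^k\widehat p_{n,i}\log\frac{\widehat p_{n,i}}{\widehat q_{m,i}}$$
may be infinite. One therefore replaces $\qm$ by an \emph{estimator} $\qt$, that is by any probability vector which is a function of $\qm$. It may depend on $k$, $n$, $m$ and $\alpha$. The pseudo-count $a$ gives the estimator $\qlap^{(a)}$ with coordinates $(V_i+a)/(m+ka)$. The Laplace estimator used in~\cite{GP} is $\qlap=\qlap^{(1)}$.

For a level $\alpha\in(0,1/2]$, the smallest distribution-free threshold is
$$Q(\qt)=\inf\Big\{x\geq0\ :\ \sup_{\mathbf p}\proba\left(\KL{\pn}{\qt}>x\right)\leq\alpha\Big\}.$$
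The probability is a polynomial in $\mathbf p$, so it makes no difference whether zero coordinates are allowed. We study
$$\overline Q=Q(\qlap)\qquad\text{and}\qquad Q^\star=\inf_{\qt}Q(\qt).$$

Throughout the paper,
$$L=\log\frac1\alpha,\qquad \rho=\frac mn,\qquad \lambda=\frac n{n+m},\qquad N=\frac{nm}{n+m},\qquad M=n\log(1+\rho).$$
The size $N$ is the one of the chi-squared limit. The size $M$ controls the tail. They satisfy $N\leq M\leq m$ and $M/N\leq1+\log(1+\rho)$.

We work category by category with the function $d(x,y)=x\log(x/y)-x+y$, where $d(0,y)=y$. It is homogeneous of degree one, convex, and satisfies
\begin{equation}\label{eq:d}
(\sqrt x-\sqrt y)^2\leq d(x,y)\leq\frac{(x-y)^2}y,\qquad d(x,y+h)\leq d(x,y)+h\quad(h\geq0).
\end{equation}
If $\qt$ is proportional to positive weights $w_i$, the inequality $\log t\leq t-1$ gives
\begin{equation}\label{eq:weights}
\KL{\pn}{\qt}=\sum_{i=1}^kd(\widehat p_{n,i},\widetilde q_i)\leq\sum_{i=1}^kd(\widehat p_{n,i},w_i).
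\end{equation}
The joint deviation of the two samples in category $i$ is measured by
$$J_i=n\,d(\widehat p_{n,i},p_i)+m\,d(\widehat q_{m,i},p_i).$$

\section{Concentration inequalities for two-sample relative entropy}\label{sec:conc}

Since relative entropy has no triangle inequality, we need another way of passing through $\mathbf p$. The decomposition in~\cite{GP} loses a factor of order $m$. The following one loses only a logarithm, and the coefficient of this logarithm will turn out to be exact.

\begin{pro}\label{pro:triangle}
Let $x,y,p\geq0$, $h>0$ and $J\geq n\,d(x,p)+m\,d(y,p)$. Then
$$d(x,y+h)\leq h+\Phi_h(J),\qquad\text{where}\quad\Phi_h(J)=\frac Jn+\frac JM\left(\frac32+\log\left(1+\frac{\lambda J}{Mh}\right)\right).$$
\end{pro}

Only a few of the $J_i$ can be large at the same time. The logarithm is thus paid on the deviation term, but not on the term proportional to $k$.

\begin{thm}\label{thm:conc}
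Let $a\geq1$ and $\Lambda=2\log(8k/\alpha)$. For all $k$, $n$, $m$ and $\mathbf p$, with probability at least $1-\alpha$,
$$\boxed{\KL{\pn}{\qlap^{(a)}}\leq\frac{22k}N+\frac{ka}m+\frac\Lambda n+\frac\Lambda M\left(\frac32+\log\left(1+\frac{N\Lambda}{Ma}\right)\right).}$$
\end{thm}

Appendix~\ref{app:conc} contains the proofs of Proposition~\ref{pro:triangle} and Theorem~\ref{thm:conc}.

The two relevant pseudo-counts are $a=1$ and $a=1+mL/(kM)$. They lead to the tail terms
\begin{equation}\label{eq:tails}
\overline T=\frac Ln+\frac{L\log(1+L)}M\qquad\text{and}\qquad T^\star=\frac{L\log(k+\rho)}M.
\end{equation}
The next theorem states that both are unavoidable.

\begin{thm}\label{thm:order}
There is a universal constant $C$ such that, for $(Q,T)=(\overline Q,\overline T)$ and for $(Q,T)=(Q^\star,T^\star)$,
$$\boxed{\frac15\left(\frac kN+T\right)\leq Q\leq C\left(\frac kN+T\right).}$$
The upper bound always holds. The lower bound holds when $C\leq k+L\leq N/C$.
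\end{thm}

The upper bound is derived in Appendix~\ref{app:conc} and the lower bound in Section~\ref{sec:proof}.

Theorem~\ref{thm:order} shows that the triangle inequality fails for quantiles too, even up to a constant. Take $L\geq k$ and $m\approx n\log L$. The quantiles of $\KL{\pn}{\mathbf p}$ and of $\KL{\mathbf p}{\qlap}$ are both $\mathcal O(L/n)$, by~\cite{Agrawal,Mourtada}. Yet $\overline Q$ is larger than $L/n$ by a factor of order $\log L/\log\log L$.

\section{Exact thresholds for empirical relative entropy}\label{sec:exact}

We now identify the constants. The tail terms in~\eqref{eq:tails} are already exact. The coefficient of $k/N$ comes from a problem with a single category and Poisson counts.

\subsection{Two-sample case}

Let $P_u$ be a Poisson variable of mean $u$. A \emph{rule} is a positive sequence $g=(g(y))_{y\geq0}$, by which a count $y$ is replaced. The Laplace rule is $\overline g(y)=y+1$. We write $\mathcal G$ for the convex set of rules such that $g(y)-y$ is bounded, and we define
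$$b(u)=\E\,d(P_u,u),\qquad r_g(u)=\E\,d(u,g(P_u)),\qquad R_{g,\rho}(u)=\frac{\rho\,b(u/\rho)+r_g(u)}{1+\rho},$$
with $R_{g,0}=r_g$. If $U$ and $V$ are independent Poisson variables of means $np$ and $mp$, expanding the logarithm gives
\begin{equation}\label{eq:R}
N\,\E\,d\big(U/n,\,g(V)/m\big)=R_{g,\rho}(mp).
\end{equation}
The two constants are
$$\overline c(\rho)=\sup_{u\geq0}R_{\overline g,\rho}(u)\qquad\text{and}\qquad c^\star(\rho)=\inf_{g\in\mathcal G}\ \sup_{u\geq0}R_{g,\rho}(u).$$

\begin{pro}\label{pro:constants}
\begin{enumerate}
\item[(i)] For $g\in\mathcal G$, the function $R_{g,\rho}$ is continuous on $[0,\infty]$, with value $1/2$ at infinity. It depends continuously on $\rho\in[0,\infty)$ in the uniform norm. The functions $\overline c$ and $c^\star$ are continuous on $[0,\infty]$, with common value $\sup_ub(u)$ at infinity.
\item[(ii)] If $\rho>1$, then $c^\star(\rho)>1/2$.
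\item[(iii)] If $\rho\leq1$, then $\overline c(\rho)=1/(1+\rho)$ and $c^\star(\rho)=1/2$. The latter value is attained by the rule $g_\rho(y)=y+\rho+(1-\rho)a_y$, where
$$(a_0,...,a_5)=(0.5,\ 0.789,\ 0.628,\ 0.721,\ 0.686,\ 0.71)\quad\text{and}\quad a_y=0.7\ \text{ for }y\geq6.$$
\end{enumerate}
\end{pro}

The proof is in Appendix~\ref{app:constants}. Numerically, $\sup_ub(u)$ is close to $0.58$. We can now state the main result.

\begin{thm}\label{thm:exact}
Let $k$, $n$, $m$ and $\alpha$ vary in such a way that $k+L\to\infty$, $k+L=o(N)$, and
\begin{equation}\label{eq:window}
\min\left(\frac Lk,\ \frac kL,\ \frac{\log(2+\rho)}{\log k}\right)\longrightarrow0.
\end{equation}
Then
$$\boxed{\overline Q\ \sim\ \overline c(\rho)\,\frac kN+\frac Ln+\frac{L\log(1+L)}{n\log(1+m/n)}.}$$
If moreover $k\to\infty$, then
$$\boxed{Q^\star\ \sim\ c^\star(\rho)\,\frac kN+\frac{L\log(k+m/n)}{n\log(1+m/n)}.}$$
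When $m\leq n$, this last value is attained by the estimator proportional to $g_\rho(V_i)+mL/(kM)$.
\end{thm}

Condition~\eqref{eq:window} is automatic when $m/n$ is bounded. It only excludes the case in which $L$ has the order of $k$ and, at the same time, $m/n$ exceeds a power of $k$. Theorem~\ref{thm:order} still gives the order of the thresholds in that case.

Theorem~\ref{thm:exact} exhibits two transitions. The first one concerns fixed levels, for which $Q^\star\sim c^\star(\rho)k/N$, whereas the chi-squared approximation gives $k/(2N)$. For a fixed ratio $\rho$, some regularization makes the chi-squared value uniformly valid to first order if and only if $m\leq n$.

The second transition concerns small levels. If $k\to\infty$ and $k=o(L)$, then
$$Q^\star\sim\frac Ln\max\left(1,\frac{\log k}{\log(1+m/n)}\right),$$
whereas a threshold equivalent to $L/n$ is valid when $\mathbf p$ is known~\cite{Agrawal}. The reference sample thus replaces the knowledge of $\mathbf p$ if and only if $m\geq nk^{1-o(1)}$.

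We also obtain the two-sample counterpart of Sanov's theorem, uniformly in $\mathbf p$. Its speed is $n/\log n$ instead of $n$.

\begin{cor}\label{cor:sanov}
Fix $k\geq2$ and $x>0$. If $n\to\infty$ and $m/n\to\rho_\infty\in(0,\infty)$, then
$$\log\ \sup_{\mathbf p}\ \proba\left(\KL{\pn}{\qlap}>x\right)\sim-\frac{n\,x\log(1+\rho_\infty)}{\log n}.$$
\end{cor}

\begin{proof}
For $L=(1\pm\eps)xM/\log n$, Theorem~\ref{thm:exact} gives $\overline Q\to(1\pm\eps)x$.
\end{proof}

The bound conjectured in~\cite{GP} decays exponentially in $n$ at fixed $x$. It therefore cannot hold uniformly in $\mathbf p$. This remains true if their parameter $\beta_{k,m}$ is replaced by any constant instead of 1.

\subsection{Proof of Theorems~\ref{thm:order} and~\ref{thm:exact}}\label{sec:proof}

We prove Theorem~\ref{thm:exact} and the lower bound of Theorem~\ref{thm:order}, using three lemmas from Appendix~\ref{app:lemmas}. Lemma~\ref{lem:major} controls convex functions of the $J_i$. Lemmas~\ref{lem:dual} and~\ref{lem:bulk} produce the term of order $k/N$ in the lower bounds.

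\begin{proof}
Consider a sequence of parameters with $k+L\to\infty$ and $k+L=o(N)$. For Theorem~\ref{thm:order}, it suffices to show that $\liminf Q/(k/N+T)\geq1/4$ along every such sequence. We may pass to subsequences. We thus assume that $\rho\to\rho_\infty\in[0,\infty]$, that $L/k$ converges in $[0,\infty]$, and that each of $k$, $L$ and $nL/M$ is either bounded or tends to infinity. We write $c$ for $\overline c(\rho_\infty)$ or $c^\star(\rho_\infty)$, so that $c\geq1/2$, and we fix $\eps\in(0,1/4)$.

In both cases $NT/L$ is bounded away from zero. If $L$ has the order of $k$ and $\log(2+\rho)=o(\log k)$, then $NT/L\to\infty$, because $M/N\leq1+\log(1+\rho)$. Hence condition~\eqref{eq:window} implies that
\begin{equation}\label{eq:dichotomy}
L=o(k)\qquad\text{or}\qquad k=o(NT).
\end{equation}

\medskip\noindent\emph{Step 1: the upper bounds of Theorem~\ref{thm:exact}.}
If $L<\sqrt k$, raising $L$ to $\sqrt k$ does not decrease $Q$ and changes $T$ by $o(k/N)$. So in this step we assume $L\geq\sqrt k$. Then $L\to\infty$ and $\log k=o(L)$.

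For $\overline Q$, take $g=\overline g$ and $h_0=0$. For $Q^\star$, take $h_0=L/(kM)$ and a rule $g\in\mathcal G$ that is nearly optimal at $\rho_\infty$, with $g=\overline g$ if $\rho_\infty=\infty$. By Proposition~\ref{pro:constants}, we can ensure that eventually $\sup_uR_{g,\rho}(u)\leq c+\eps$. When $m\leq n$ we may take $g=g_\rho$, since the constants below are uniform over these rules. We use the estimator proportional to $w_i=g(V_i)/m+h_0$.

Put $F_i=N\,d(\widehat p_{n,i},g(V_i)/m)$ and $h=1/m+h_0$. We claim that
\begin{equation}\label{eq:twobounds}
N\big(d(\widehat p_{n,i},w_i)-h_0\big)\leq\min\big(F_i,\Psi(J_i)\big),\qquad\Psi(J)=1+C_g(1+J)+N\Phi_h(J),
\end{equation}
for a constant $C_g$, with $C_{\overline g}=0$. The bound by $F_i$ follows from~\eqref{eq:d}. For $g=\overline g$, the other bound is Proposition~\ref{pro:triangle}. Replacing $\overline g$ by $g\in\mathcal G$ adds at most $\mathcal O(\widehat p_{n,i}/(V_i+1)+1/m)$ to $d(\widehat p_{n,i},w_i)$. By~\eqref{eq:d} and the Cauchy-Schwarz inequality, $(\widehat p_{n,i}^{\,1/2}-\widehat q_{m,i}^{\,1/2})^2\leq J_i/N$, so that $\widehat p_{n,i}\leq2V_i/m+2J_i/N$. The added term is thus $\mathcal O((1+J_i)/N)$, which proves the claim.

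For any $B>0$, formulas~\eqref{eq:weights} and~\eqref{eq:twobounds} give
\begin{equation}\label{eq:split}
N\KL{\pn}{\qt}\leq Nkh_0+\sum_{i=1}^k\min(F_i,B)+\sum_{i=1}^k\big(\Psi(J_i)-B\big)_+.
\end{equation}
The first term is zero or $NL/M=o(NT^\star)$.

For the last sum, we apply Lemma~\ref{lem:major} at level $\alpha/2$ with $s=1-\eps$. Since $N\Phi_h(J)\leq J(5/2+\log(1+J))$, we can fix $B$ so that the integral in that lemma is at most $\eps$ along the whole sequence. With probability at least $1-\alpha/2$, the sum is then at most $\Psi(z_1)+\eps k$, where $z_1\sim L/(1-\eps)$. For $\overline Q$ and $Q^\star$ respectively,
$$\Phi_h(z_1)\leq\frac{z_1}n+\frac{z_1}M\left(\frac32+\log(1+z_1)\right),\qquad\Phi_h(z_1)\leq\frac{z_1}M\left(\frac32+\log\Big(1+\rho+\frac{kz_1}L\Big)\right).$$
Both bounds are equivalent to $T/(1-\eps)$. The term $C_g(1+z_1)$ is present only for $Q^\star$ with $\rho$ bounded, and it is then $o(NT^\star)$. So $\Psi(z_1)\leq(1+o(1))NT/(1-\eps)$.

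The middle sum of~\eqref{eq:split} is at most $Bk$, which is negligible if $k=o(NT)$. Otherwise $L=o(k)$, by~\eqref{eq:dichotomy}. Label the categories so that $p_1\geq1/k$. With respect to independent Poisson variables of means $np_i$, the vector $(U_2,...,U_k)$ has a density bounded by
$$\frac{\max_z\proba(P_{np_1}=z)}{\proba(P_n=n)}\leq\frac{e\sqrt n}{\sqrt{np_1}}\leq e\sqrt k.$$
The same holds for $(V_2,...,V_k)$. In the Poisson model the $F_i$ are independent, with means at most $c+\eps$ by~\eqref{eq:R}. Hoeffding's inequality gives, eventually,
$$\proba\left(\sum_{i=1}^k\min(F_i,B)>B+(c+2\eps)k\right)\leq e^2k\,e^{-2\eps^2k/B^2}\leq\frac\alpha2.$$
Letting $\eps\to0$, we obtain $Q\leq(1+o(1))(ck/N+T)$.

\medskip\noindent\emph{Step 2: two simple lower bounds.}
If $k\to\infty$, Lemma~\ref{lem:bulk} with $k'=k-1$ and $n'=n$ gives
\begin{equation}\label{eq:lowbulk}
Q\geq(c-o(1))\,k/N.
\end{equation}
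If $L\to\infty$, take $\mathbf p=(1/2,1/2,0,...,0)^t$. Given the second sample, one of the first two coordinates of $\qt$ is at most $1/2$. When the same coordinate of $\pn$ exceeds $1/2+\eta$, Pinsker's inequality gives $\KL{\pn}{\qt}\geq2\eta^2$. Choose $2n\eta^2=(1-\eps)L$. By moderate deviations of the binomial distribution, this event has probability $e^{-(1-\eps+o(1))L}>\alpha$. Hence
\begin{equation}\label{eq:lown}
Q\geq(1-o(1))\,L/n.
\end{equation}

\medskip\noindent\emph{Step 3: a category seen in the first sample only.}
Assume that $L\to\infty$ and $nL/M\to\infty$. Put $j=(1-2\eps)nL/M$, so that $j\to\infty$ and $j=o(n)$. Give a category $\sigma$ the probability $p_\sigma=j/(n+m)$, and consider the event
$$\mathcal S=\{V_\sigma=0,\ |U_\sigma-j|\leq\eps j\}.$$
The total $U_\sigma+V_\sigma$ is within $\eps j$ of $j$ with probability tending to 1. Given that it equals $z$, all these observations belong to the first sample with probability
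$$\prod_{i=0}^{z-1}\frac{n-i}{n+m-i}\geq\left(1+\frac m{n-z}\right)^{-z}\geq(1+\rho)^{-zn/(n-z)}.$$
As $j\log(1+\rho)=(1-2\eps)L$, this is eventually at least $e^{-(1-\eps)L}$. Therefore $\proba(\mathcal S)/\alpha\to\infty$. On $\mathcal S$, the frequency $x=U_\sigma/n$ is at least $(1-3\eps)L/M$.

Suppose first that $k\to\infty$. Reserve $k_0=\lceil k/\log k\rceil$ categories, draw $\sigma$ uniformly among them, and give the other reserved categories probability zero. Share the mass $1-p_\sigma$ among the remaining categories in the random proportions of Lemma~\ref{lem:bulk}, with $k'=k-k_0-1$. Given $\mathcal S$ and $U_\sigma$, the remaining counts follow the model of that lemma with $n'=n-U_\sigma\sim n$. They contribute at least $(c-\eps)k'/N$ to the relative entropy, with conditional probability tending to 1.

Under the same conditioning, $\qm$ vanishes on all the reserved categories, so $\qt$ is independent of $\sigma$. Let $w$ be the mass that $\qt$ gives to them. With conditional probability at least $1/2$, we have $\widetilde q_\sigma\leq2w/k_0$. The reserved categories then contribute
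\begin{equation}\label{eq:spike}
x\log\frac x{\widetilde q_\sigma}-x+w\geq x\log\frac{k_0}2+d(x,w)\geq x\log\frac{k_0}2.
\end{equation}
For the Laplace estimator, $\widetilde q_\sigma\leq1/m$, so they contribute at least $x(\log(mx)-1)$. This is at least $(1-3\eps-o(1))\overline T$, because
$$\log\frac{mL}M=\log\frac{L\rho}{\log(1+\rho)}\sim\log\big((1+L)(1+\rho)\big)=\frac{M\overline T}L.$$
The two contributions occur together with probability at least $(1/2-o(1))\proba(\mathcal S)>\alpha$, on average over the random $\mathbf p$, and hence for at least one $\mathbf p$. Letting $\eps\to0$,
\begin{equation}\label{eq:lowsum}
\overline Q\geq(1-o(1))\left(\frac{ck}N+\overline T\right),\qquad Q^\star\geq(1-o(1))\left(\frac{ck}N+\frac{L\log k}M\right).
\end{equation}

If $k$ is bounded, then $k/N=o(T)$. We reserve $k-1$ categories and give the mass $1-p_\sigma$ to the last one. The bound on $\overline Q$ is unchanged. Any estimator is now constant on $\mathcal S$, and we take for $\sigma$ the reserved category to which it gives the least weight. As in~\eqref{eq:spike}, $Q(\qt)\geq x\log(k-1)+d(x,w)$ for some $x\geq(1-3\eps)L/M$. Taking for $\mathbf p$ the point mass at the last category shows that $Q(\qt)\geq w$ as well. Since $\max(w,d(x,w))\geq x/e$, we obtain
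\begin{equation}\label{eq:lowfixed}
Q^\star\geq(1-o(1))\frac{L\log k}{3M}.
\end{equation}

\medskip\noindent\emph{Step 4: conclusion.}
If $L$ is bounded, then $T=o(k/N)$ and~\eqref{eq:lowbulk} suffices. If $L\to\infty$ and $nL/M$ is bounded, then $T=L/n+o((k+L)/n)$, and Step 2 gives $Q\geq(1-o(1))\max(ck/N,L/n)$. In the remaining case, we combine~\eqref{eq:lown} with~\eqref{eq:lowsum} or~\eqref{eq:lowfixed}. Here we use that $T^\star\leq L/n+L\log(k)/M$, and that $T^\star\sim\max(L/n,L\log(k)/M)$ when $k\to\infty$.

In each case, $\liminf Q/(k/N+T)\geq1/4$. Under~\eqref{eq:dichotomy}, either $L/n$ or $k/N$ is negligible compared with $k/N+T$. The same bounds then give $Q\geq(1-o(1))(ck/N+T)$ under the assumptions of Theorem~\ref{thm:exact}.
\end{proof}

\subsection{One-sample case}

Theorem~\ref{thm:exact} allows $n$ to be arbitrarily large, so it also covers the estimation of $\mathbf p$ from a single sample. Let $\overline Q_\infty$ and $Q^\star_\infty$ be defined like $\overline Q$ and $Q^\star$, with $\KL{\mathbf p}{\qt}$ in place of $\KL{\pn}{\qt}$.

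\begin{cor}\label{cor:estimation}
If $\alpha\leq1/4$, $k\to\infty$ and $k+L=o(m)$, then
$$\overline Q_\infty\sim\frac{k+L\log(1+L)}m\qquad\text{and}\qquad Q^\star_\infty\sim\frac{k/2+L\log k}m.$$
\end{cor}

\begin{proof}
Mixing an estimator with the uniform distribution, with weight $1/m$, increases both relative entropies by at most $2/m$. We may thus restrict attention to estimators whose coordinates are at least $1/(mk)$, which include $\qlap$. Relative entropy is uniformly continuous when its second argument is restricted in this way. For each $(k,m,\alpha)$, we can therefore choose $n\geq m^2$ so large that $|\KL{\pn}{\qt}-\KL{\mathbf p}{\qt}|\leq1/m$ with probability at least $1-\alpha/2$, uniformly in $\mathbf p$ and $\qt$. Up to $3/m$, each one-sample threshold then lies between the two-sample thresholds at levels $2\alpha$ and $\alpha/2$. We conclude by Theorem~\ref{thm:exact} with $\rho\to0$.
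\end{proof}

This gives the exact constants in the rates of~\cite{Mourtada}. It also shows that one estimator attains the constant $1/2$ of~\cite{BS} and the optimal tail simultaneously.

\section{Conclusion}\label{sec:conclusion}

The distribution-free threshold of two-sample relative entropy is the sum of two terms. One is proportional to $k$ and comes from many categories with small expected counts. The other comes from a single category and is governed by the size $n\log(1+m/n)$. We have determined both, for the Laplace rule and for the best regularization. Only the order of the thresholds is established when~\eqref{eq:window} fails, and for $Q^\star$ when $k$ is bounded. When $k+L$ exceeds $N$, we only provide upper bounds. Finally, the formulas of Theorem~\ref{thm:exact} are asymptotic. A conservative test should rely on Theorem~\ref{thm:conc}, whose numerical constants we have not optimized.

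\appendix

\section{Three lemmas}\label{app:lemmas}

We rely on Agrawal's inequality~\cite{Agrawal}: with $j+1$ categories and $s\in[0,1)$, one has $\E\exp(sn\KL{\pn}{\mathbf p})\leq(1-s)^{-j}$.

\begin{lem}\label{lem:major}
Let $s\in(0,1)$ and $z_1=\frac1s\log\frac{2k}{(1-s)^2\alpha}$. With probability at least $1-\alpha$, every non-negative, non-decreasing and convex function $f$ on $[0,\infty)$ satisfies
$$\sum_{i=1}^kf(J_i)\leq f(z_1)+k\int_0^1f\left(\frac1s\log\frac2{(1-s)^2v}\right)dv.$$
\end{lem}

\begin{proof}
Put $z_i=\frac1s\log\frac{2k}{(1-s)^2i}$ for $2\leq i\leq k$. Let $S$ be a set of $j$ categories. Merging the other categories and applying Agrawal's inequality to each sample, we get $\E\exp(s\sum_{i\in S}J_i)\leq(1-s)^{-2j}$. By Markov's inequality,
$$\proba\Big(\sum_{i\in S}J_i>z_1+...+z_j\Big)\leq\frac{\alpha\,j!}{(2k)^j}.$$
There are at most $k^j/j!$ such sets, and $\sum_{j\geq1}2^{-j}=1$. So, with probability at least $1-\alpha$, the vector $(J_i)$ is weakly majorized by the decreasing vector $(z_i)$. This implies $\sum_if(J_i)\leq\sum_if(z_i)$ for every non-decreasing convex $f$~\cite{MOA}. The terms with $i\geq2$ are bounded by the integral, by monotonicity.
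\end{proof}

For a law $G\neq\delta_0$ on $[0,\infty)$, let $g_G(y)$ be the posterior mean of $u$ given $P_u=y$ when $u$ has law $G$. It is finite, positive and non-decreasing in $y$. Every rule $g$ satisfies
\begin{equation}\label{eq:bayes}
\int r_g\,dG=\int r_{g_G}\,dG+\int\E\,d\big(g_G(P_u),g(P_u)\big)\,dG(u).
\end{equation}

\begin{lem}\label{lem:dual}
For $\rho\in[0,\infty)$ and $\eps\in(0,1/2)$, there is a compactly supported law $G\neq\delta_0$ such that $\int R_{g_G,\rho}\,dG\geq c^\star(\rho)-\eps$.
\end{lem}

\begin{proof}
We first find a law $G$ on $[0,\infty)$ such that $\int R_{g,\rho}\,dG\geq c^\star(\rho)-\eps/2$ for all $g\in\mathcal G$. If $c^\star(\rho)=1/2$, an exponential law with a large mean is suitable, by formula~\eqref{eq:expo} below. Suppose that $c^\star(\rho)>1/2$. The map $(G,g)\mapsto\int R_{g,\rho}\,dG$ is convex in $g\in\mathcal G$. It is affine and continuous on the compact convex set of laws on $[0,\infty]$. The minimax theorem~\cite{Fan} provides a law on $[0,\infty]$ for which the integral is at least $c^\star(\rho)$ for all $g\in\mathcal G$. Since $R_{g,\rho}(\infty)=1/2$, conditioning this law on $[0,\infty)$ preserves the property.

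We have $G\neq\delta_0$, since $r_g(0)=g(0)$ can be arbitrarily small. Replacing $g_G(y)$ by $y+1$ for $y>y_0$ gives an element of $\mathcal G$. This raises the integral by at most the part of the finite quantity $\int r_{\overline g}\,dG$ that comes from $\{P_u>y_0\}$. Letting $y_0\to\infty$, we get $\int R_{g_G,\rho}\,dG\geq c^\star(\rho)-\eps/2$. Finally, let $G_A$ be $G$ conditioned on $[0,A]$. Then $g_{G_A}\to g_G$ pointwise, and Fatou's lemma shows that $G_A$ is suitable for large $A$.
\end{proof}

\begin{lem}\label{lem:bulk}
Let $\rho\to\rho_\infty\in[0,\infty]$, $k'\to\infty$, $k'\leq k=o(N)$ and $\eps\in(0,1/2)$. There are a constant $A$ and laws $\Pi$ on $[0,A/N]$, depending on $n$ and $m$, with the following property. Draw $t_1,...,t_{k'}$ independently from $\Pi$. Then draw two samples of sizes $n'$ and $m$ from $(t_1,...,t_{k'},1-\sum_it_i)$, with counts $U_i$ and $V_i$, where $n'\leq n$ and $n'\sim n$. For any non-negative functions $w_i$ of $(V_1,...,V_{k'})$,
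$$\proba\left(\sum_{i=1}^{k'}d(U_i/n,w_i)\geq\big(c^\star(\rho_\infty)-\eps\big)\frac{k'}N\right)\longrightarrow1.$$
For $w_i=(V_i+1)/(m+k)$, another choice of $\Pi$ gives the same result with $\overline c(\rho_\infty)$.
\end{lem}

Since the sequences $n'$ and $w_i$ are arbitrary, the convergence is uniform in the functions $w_i$ and over any range $n-o(n)\leq n'\leq n$.

\begin{proof}
If $\rho_\infty<\infty$, take $t_i=u_i/m$, where $u_i$ follows the law given by Lemma~\ref{lem:dual} for $\rho_\infty$ and $\eps/2$. If $\rho_\infty=\infty$, take $t_i=u/n$ with $b(u)\geq\sup b-\eps/2$.

The total variation distance between the binomial law of parameters $(\ell,t)$ and the Poisson law of mean $\ell t$ is at most $t$~\cite{BH}. We apply this to the total count of each sample in the first $k'$ categories, whose mass is at most $k'A/N\to0$. We may thus assume that, given the $t_i$, the counts are independent Poisson variables. The triples $(t_i,U_i,V_i)$ are then iid.

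Put $x_i=U_i/n$ and $\nu_i=\E(x_i|V_i)$. The variables $N\nu_i$ are at most $A$ and are bounded away from zero. The variables $Nx_i$ have bounded moments of every order. By~\eqref{eq:d}, the iid variables $N\,d(x_i,\nu_i)$ therefore have a bounded variance. Their mean is
$$\frac Nn\,\E\,b(n't_1)+\frac{n'}n\,N\,\E\,d\big(t_1,\E(t_1|V_1)\big),$$
whose limit is at least $c^\star(\rho_\infty)-\eps/2$. By Chebyshev's inequality, it only remains to compare the $w_i$ with the $\nu_i$.

Let $\eta\in(0,1)$ and $w_i'=w_i+\eta\nu_i$. Replacing $w_i$ by $w_i'$ raises the sum by at most $\eta Ak'/N$. With $\xi_i=\log(\nu_i/w_i')\leq\log(1/\eta)$, we have
$$\sum_id(x_i,w_i')=\sum_id(x_i,\nu_i)+S+\sum_i(x_i-\nu_i)\xi_i,$$
where $S=\sum_i\nu_i(e^{-\xi_i}-1+\xi_i)\geq\frac\eta2\sum_i\nu_i\xi_i^2$. Given $(V_1,...,V_{k'})$, the $x_i$ are independent, with means $\nu_i$ and variances at most $(A+1)\nu_i/N$. The last sum is thus centred, with conditional variance at most $2(A+1)S/(\eta N)$. It falls below $-S-\eta k'/N$ with probability at most $(A+1)/(2\eta^2k')\to0$. Choosing $(A+1)\eta<\eps/2$ proves the first claim.

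The second claim is contained in the first one if $\rho_\infty=\infty$. Otherwise, take $t_i=u/m$ with $u>0$ and $R_{\overline g,\rho_\infty}(u)\geq\overline c(\rho_\infty)-\eps/2$. In the Poisson model, the variables $N\,d(x_i,w_i)$ are iid. Their variance is bounded, by~\eqref{eq:d}, and their mean tends to $R_{\overline g,\rho_\infty}(u)$, because $n'\sim n$ and $m+k\sim m$. Chebyshev's inequality concludes.
\end{proof}

\section{Proofs of the concentration inequalities}\label{app:conc}

\subsection{Proof of Proposition~\ref{pro:triangle}}

\begin{proof}
Let $r=\lambda x+(1-\lambda)y$ and $I(x,y)=n\,d(x,r)+m\,d(y,r)$. The classical compensation identity
\begin{equation}\label{eq:compensation}
n\,d(x,p)+m\,d(y,p)=I(x,y)+(n+m)\,d(r,p)
\end{equation}
shows that $I(x,y)\leq J$. We also have $\partial_xI=n\log(x/r)$ and $\partial_yI=m\log(y/r)$.

Suppose that $x\leq y$. Since $r\geq x^\lambda y^{1-\lambda}$, we have $-\partial_xI\geq N\log(y/x)=-N\partial_xd(x,y)$. Both functions vanish at $x=y$, so $d(x,y)\leq I(x,y)/N\leq J/n+J/M$. We conclude with~\eqref{eq:d}. If $y\leq x\leq y+h$, then $d(x,y+h)\leq h$, again by~\eqref{eq:d}.

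Suppose now that $x\geq z$, where $z=y+h$. As $I(x,\cdot)$ decreases on $[0,x]$, we have $I(x,z)\leq J$. Put $t=1+\lambda(x-z)/z\geq1$. Identity~\eqref{eq:compensation}, with $y$ and $p$ both replaced by $z$, reads
\begin{equation}\label{eq:exactdec}
d(x,z)=\frac{I(x,z)}n+\frac z\lambda\,d(t,1).
\end{equation}
By concavity of the logarithm,
$$\partial_xI(x,z)=n\log\big(1+\rho(1-1/t)\big)\geq M(1-1/t)=\partial_x\left[\frac{Mz}\lambda\,d(1,t)\right].$$
Integrating from $x=z$, we find that $v=d(1,t)$ is at most $\lambda J/(Mz)$.

Next, we show that $d(t,1)\leq v(3/2+\log(1+v))$. Both sides vanish at $t=1$, and the derivative of the left side is $\log t$. Since $1+v=t-\log t\geq(1-1/e)t\geq e^{-1/2}t$, the derivative of the right side is at least
$$(1-1/t)(1+\log t)=\log t+v/t\geq\log t.$$
We insert these two bounds in~\eqref{eq:exactdec} and use $z\geq h$ inside the logarithm.
\end{proof}

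\subsection{Proof of Theorem~\ref{thm:conc} and of the upper bound of Theorem~\ref{thm:order}}

\begin{proof}
Let $h=a/m$, so that $\lambda/(Mh)=N/(Ma)\leq1$. The function $\Phi_h$ is convex and increasing. We apply successively~\eqref{eq:weights}, Proposition~\ref{pro:triangle}, and Lemma~\ref{lem:major} with $s=1/2$. With probability at least $1-\alpha$,
$$\KL{\pn}{\qlap^{(a)}}\leq kh+\Phi_h(\Lambda)+k\,\E\,\Phi_h(Z),$$
where $Z/2-\log8$ is a standard exponential variable. We have $\E Z\leq6.16$ and $\E Z^2=(\E Z)^2+4$. Jensen's inequality gives $\E[Z\log(1+Z)]\leq\E Z\,\log(1+\E Z^2/\E Z)\leq12.7$. Moreover, $1/M\leq1/m+1/(2n)$, because $\log(1+\rho)\geq2\rho/(2+\rho)$. Hence
$$\E\,\Phi_h(Z)\leq\frac{6.16}n+\frac{22}M\leq\frac{22}N,$$
which proves Theorem~\ref{thm:conc}.

By monotonicity, $\Phi_h(\Lambda)\leq\Phi_h(4L)+\Phi_h(4\log(8k))$, and the last term is $\mathcal O(k/N)$. For $a=1$, we have $\Phi_h(4L)=\mathcal O(\overline T)$, since $L\geq\log2$. For $a=1+mL/(kM)$, we have $kh=k/m+L/M$ and
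$$\Phi_h(4L)\leq\frac{4L}M\left(\frac32+\log(1+\rho+4k)\right)=\mathcal O(T^\star).$$
This proves the upper bound of Theorem~\ref{thm:order}.
\end{proof}

\section{Proof of Proposition~\ref{pro:constants}}\label{app:constants}

\begin{proof}
The identity $\E[P_uf(P_u)]=u\,\E f(P_u+1)$ gives
$$b(u)=u\big(\E\log(P_u+1)-\log u\big)\qquad\text{and}\qquad r_{\overline g}=1-b.$$
We first establish the representation
\begin{equation}\label{eq:laplace}
b(u)=u\int_0^\infty e^{-uv}\beta(v)\,dv,\qquad\text{where}\quad\beta(v)=\int_0^1\frac{1-(1-v)_+^t}v\,dt.
\end{equation}
We have $\log\frac{y+2}{y+1}=\int_0^1\int_0^1(1-v)^{y+t}\,dv\,dt$ and $\E(1-v)^{P_u}=e^{-uv}$. The derivative of $b(u)/u$ is therefore
$$\E\log\frac{P_u+2}{P_u+1}-\frac1u=-\int_0^\infty e^{-uv}v\beta(v)\,dv.$$
As $b\leq1$ by~\eqref{eq:d}, the ratio $b(u)/u$ vanishes at infinity, and~\eqref{eq:laplace} follows.

We have $\beta(v)\leq1/v$, with equality for $v\geq1$. On $(0,1)$, the function $\beta$ is increasing, because $v\mapsto1-(1-v)^t$ is convex. There it equals $1/v+1/\log(1-v)$, whose integral over $(0,1)$ is Euler's constant $\gamma$. Finally, $\beta(v)=1/2+v/12+\mathcal O(v^2)$, so that
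\begin{equation}\label{eq:bexp}
b(u)=\frac12+\frac1{12u}+\mathcal O(u^{-2})\qquad(u\to\infty).
\end{equation}

\medskip\noindent\emph{Part (i).}
Write $g(y)=y+1+\delta_y$, with $(\delta_y)$ bounded. The functions $b$ and $r_g$ are continuous on $[0,\infty)$. As $u\to\infty$,
$$r_g(u)-r_{\overline g}(u)=\E\left[\delta_{P_u}\left(1-\frac u{P_u+1}\right)\right]+\mathcal O\left(\E\frac u{(P_u+1)^2}\right)\longrightarrow0.$$
So $b$, $r_g$ and $R_{g,\rho}$ tend to $1/2$, and $c^\star\geq1/2$. Since $b$ is continuous on $[0,\infty]$, the map $\rho\mapsto\rho\,b(\cdot/\rho)$ is continuous in the uniform norm and vanishes at $\rho=0$. This map does not involve $g$, which gives all the continuity statements on $[0,\infty)$. The limit at infinity follows from
$$\frac{\rho\sup b}{1+\rho}\leq c^\star(\rho)\leq\overline c(\rho)\leq\frac{\rho\sup b+1}{1+\rho}.$$

\medskip\noindent\emph{Part (ii).}
Let $G$ be the exponential law of mean $\theta$. Then $g_G(y)=\theta(y+1)/(1+\theta)$, and~\eqref{eq:bayes} gives
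$$\int r_{g_G}\,dG=\int(1-b)\,dG-d(\theta,1+\theta)=\int(1-b)\,dG+\mathcal O(1/\theta).$$
For $\rho>0$, expansion~\eqref{eq:bexp} gives $\int b(u/\rho)\,dG(u)=1/2+\rho\log(\theta)/(12\theta)+\mathcal O(1/\theta)$. For each fixed $\rho\geq0$, we obtain
\begin{equation}\label{eq:expo}
\inf_g\int R_{g,\rho}\,dG=\frac12+\frac{(\rho-1)\log\theta}{12\,\theta}+\mathcal O(1/\theta)\qquad(\theta\to\infty),
\end{equation}
where the infimum is over all rules. If $\rho>1$, this exceeds $1/2$ for large $\theta$.

\medskip\noindent\emph{Part (iii).}
By~\eqref{eq:laplace}, $b(u)/u$ is decreasing. Hence $\rho\,b(u/\rho)\leq b(u)$ and $R_{\overline g,\rho}\leq1/(1+\rho)$, with equality at $u=0$.

Put $\phi(u)=\int_{3/2}^\infty e^{-uv}\,dv/v$. We show below that
\begin{align}
\rho\,b(u/\rho)&\leq\rho\,b(u)+(1-\rho)\,u\phi(u),\label{eq:compare}\\
r_{g_0}(u)+u\phi(u)&\leq1/2.\label{eq:rule}
\end{align}
Since $g_\rho=\rho\overline g+(1-\rho)g_0$, convexity gives $r_{g_\rho}\leq\rho(1-b)+(1-\rho)r_{g_0}$. These three inequalities yield $(1+\rho)R_{g_\rho,\rho}\leq\rho+(1-\rho)/2$, that is $R_{g_\rho,\rho}\leq1/2$.

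To prove~\eqref{eq:compare}, let $K(v)=\int_0^v\beta$. After an integration by parts in~\eqref{eq:laplace}, it is enough to check that
$$K(\rho v)\leq\rho K(v)+(1-\rho)\big(\log(2v/3)\big)_+\qquad(v>0).$$
On $(0,1]$, we have $K(v)\leq v\beta(v)$, because $\beta$ increases. On $[1,3/2]$, we have $K(v)=\gamma+\log v<1=v\beta(v)$. So $K(v)/v$ is non-decreasing on $(0,3/2]$, which gives the inequality on this interval. For $v>3/2$, the left side has derivative $\rho\beta(\rho v)\leq1/v$, and the right side has derivative $1/v$.

Inequality~\eqref{eq:rule} strengthens the Poisson form of the bound of Braess and Sauer~\cite{BS}. We prove it with an estimator of the logarithm from the family of Grassberger and Sch\"urmann~\cite{Grassberger,Schurmann}:
$$H(y)=\int_0^{3/2}\frac{1-(1-v)^y}v\,dv-\gamma-\log\frac32=\sum_{i=1}^y\frac{1-(-1/2)^i}i-\gamma-\log\frac32.$$
The standard identity $\int_0^z(1-e^{-t})\,dt/t=\gamma+\log z+\int_z^\infty e^{-t}\,dt/t$ gives $\E H(P_u)=\log u+\phi(u)$. Therefore
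$$r_{g_0}(u)+u\phi(u)=\E\Big[a_{P_u}+P_u\big(H(P_u-1)-\log g_0(P_u-1)\big)\Big],$$
where the second term is zero if $P_u=0$. As $a_0=1/2$, it suffices to show that
\begin{equation}\label{eq:recursion}
a_y\leq\frac12+y\big(\log(y-1+a_{y-1})-H(y-1)\big)\qquad(y\geq1).
\end{equation}
For $y\leq6$, this is a direct evaluation, with $\gamma+\log(3/2)=0.982680...$:
$$\begin{array}{c|cccccc}
y&1&2&3&4&5&6\\ \hline
a_y&0.789&0.628&0.721&0.686&0.71&0.7\\
\text{right side, rounded down}&0.7895&0.6286&0.7217&0.6866&0.7144&0.7056
\end{array}$$
For $y\geq7$, we write $H(y-1)=\psi(y)+\sum_{i\geq y}(-1/2)^i/i$, where $\psi$ is the digamma function. The bounds
$$\psi(y)\leq\log y-\frac1{2y}-\frac1{12y^2}+\frac1{120y^4}\qquad\text{and}\qquad\log(1-z)\geq-z-\frac{z^2}{2(1-z)}$$
give $y(\log(y-0.3)-\psi(y))\geq0.2+1/(32y)$. The alternating sum $y\sum_{i\geq y}(-1/2)^i/i$ is negative for odd $y$. For even $y\geq8$, it is at most $2^{-y}\leq1/(32y)$. The right side of~\eqref{eq:recursion} is thus at least $0.7$, which completes the proof.
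\end{proof}

\end{document}
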